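\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\LI}{\mathbb{L}_{\mathcal I}}
\newcommand{\LIs}{\mathbb{L}^{\sharp}_{\mathcal I}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\RA}{\mathrm{RA}}
\newcommand{\RLX}{\mathrm{RLX}}
\newcommand{\mo}{<_{\mathrm{mo}}}
\newcommand{\hb}{<_{\mathrm{hb}}}
\newcommand{\sy}{<_{\mathrm{sy}}}
\newcommand{\hull}[1]{\langle #1\rangle}
\newcommand{\past}{{\downarrow}}
\newcommand{\lock}{\mathbf{lock}}
\newcommand{\unlock}{\mathbf{unlock}}

\title{Static Analysis of Parallel Programs in Rectangular Domains:\\
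A Dichotomy for Interferences and Weak Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abstracting thread communications into flow-insensitive, non-relational
interferences makes a static analysis scalable and sound for weak memories.
We determine for which abstract domains it also loses no precision. Programs
have one initial state and access the shared memory by single loads and stores.
Call a domain \emph{rectangular} if each of its elements that contains three
corners of a rectangle contains the fourth. Non-relational domains are
rectangular, and so are affine equalities, linear congruences and Herbrand
equalities. For programs with non-deterministic branching, whose local
statements never block and are abstracted without loss, we prove two results.
Firstly, the strongest invariants in a rectangular domain are the same under
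sequential consistency, TSO and release-acquire, even with data-races and
mutexes. Secondly, if there is no mutex and each thread is cyclic or has
arbitrarily many instances, then Miné's interference analysis, without widening,
yields the strongest invariant at each point of each thread. For such affine
programs, all the affine invariants of threads are thus computable in polynomial
time; for general mutex-free affine programs, checking one is coNP-complete.
For programs with arbitrary guards and mutexes, we prove that a rely-guarantee
proof with rectangular assertions and no auxiliary variable is valid, unchanged,
under PSO and for the relaxed accesses of RC11. Finally, among domains with
constants that are closed under intersection, projection and substitution,
each of these three properties characterizes the rectangular ones.
\end{abstract}

\noindent\emph{Key words and phrases:} abstract interpretation, parallel
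programs, completeness, weak memory models, affine relations.

\section{Introduction}

A static analyzer for parallel programs must cover a large number of
interleavings, and also executions that are not interleavings at all. Miné
\cite{mine12} handles both with one abstraction. Each thread is analyzed as a
sequential program in which a load may return any value that another thread
stores into the same variable. These \emph{interferences} retain neither the
order of the stores nor the relations between their values. The analysis scales
to large embedded programs and is sound for a weakly consistent memory. It is
also incomplete. The same article asks how to close the gap between
interferences and interleavings, and whether a stronger memory model can be
turned into a more precise analysis that remains efficient.

Two neighboring questions are older. One is which analyses can be performed
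exactly on parallel programs without state explosion. Bitvector analyses can
\cite{ksv96}, but copy constant propagation is already intractable
\cite{mo01,mos01,mo04}. The other, raised by Rinard \cite{rinard01}, is which
analyses designed for sequential consistency happen to be sound for weak
memories. The known sufficient condition on the domain is that it be
non-relational \cite{alglave11}.

\medskip

We show that one algebraic property of the abstract domain governs all three
questions. A set $A$ of states is \emph{rectangular} if, however the variables
are split into two blocks,
\begin{equation}\label{eq:rect}
  (a,c),\ (a,d),\ (b,d)\in A\quad\Longrightarrow\quad (b,c)\in A .
\end{equation}
Products have this property. So do affine spaces, because
$(b,c)=(a,c)-(a,d)+(b,d)$. Octagons do not. The link with weak memory can be
seen on the usual litmus tests, where sequential consistency allows three
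outcomes out of four and a weak memory adds the fourth. We extend this
observation to whole programs, with any number of threads, loops and races.

Throughout, a program has a single initial state and each access to the shared
memory is one load or one store. Our first two results hold in the usual setting
of exact data-flow analysis: branching is non-deterministic, and local
statements never block and are abstracted without loss, as affine assignments
are in Karr's domain \cite{karr76}. Some such restriction is needed for exact
algorithms, since affine invariants are undecidable for sequential programs with
equality guards \cite{mos04}.

\begin{enumerate}[(1)]
\item In a rectangular domain, the strongest invariants are the same under
  sequential consistency, TSO and release-acquire (Thm.~\ref{thm:ra}). Programs
  may mix mutexes and races, and invariants may relate the memory and the
  registers of all the threads.
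\item Assume moreover that there is no mutex, and that each thread is cyclic, as
  a periodic task is, or has arbitrarily many instances. Then the abstract
  interference semantics of \cite{mine12}, taken without widening, is exact
  (Thm.~\ref{thm:exact}). In particular, the affine invariants of threads can
  all be computed in polynomial time. Without the assumption on threads,
  checking such an invariant is coNP-complete (Thm.~\ref{thm:cost}).
\item For programs with arbitrary guards and mutexes, a rely-guarantee proof
  with rectangular assertions and no auxiliary variable remains valid in a
  relaxed model that includes PSO and RC11. Without mutexes, it proves nothing
  that fails in the concrete interference semantics, however relational its
  guarantees are (Thm.~\ref{thm:rg}).
\item Under standard closure conditions on domains (Def.~\ref{def:domain}), each
  of (1)--(3) fails in every non-rectangular domain. In such a domain, checking
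  an invariant is coNP-hard even for cyclic threads that only load and store
  (Thm.~\ref{thm:dicho}).
\end{enumerate}

For the programs of (2), this answers the questions of \cite{mine12}. In a
rectangular domain there is no gap to close, and a stronger memory model brings
nothing. In any other domain there is a gap, and no polynomial-time analysis
closes it unless $\mathrm{P}=\mathrm{NP}$. We do not treat priorities or atomic
read-modify-write instructions.

\subsection*{Organisation}
Section~\ref{sec:prog} defines programs, memory models and domains.
Sections~\ref{sec:ra}--\ref{sec:dicho} present the four results in turn.
Related work is discussed in Sec.~\ref{sec:rel} and open problems in
Sec.~\ref{sec:concl}. The proofs are gathered in Appendix~\ref{sec:proofs}.

\subsection*{Notations}
Values range over a set $D$, and $D^V$ is the set of valuations of a finite set
$V$ of variables. We write $\rho[y\mapsto v]$ for an update and $\rho|_U$ for a
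restriction, and we let $A|_y=\{\rho(y)\mid\rho\in A\}$. The image of a set $A$
under a statement $\alpha$ is $\alpha(A)$. Families of sets are ordered by
pointwise inclusion.

\section{Parallel Programs and Abstract Domains}\label{sec:prog}

\subsection{Syntax}

A program has finite sets of threads, of mutexes, and of shared variables, the
last being denoted by $\X$. A thread $t$ has its own finite set $\Reg_t$ of
registers and a finite control-flow graph, all of whose points are reachable
from its entry $e_t$. Each edge carries one of the following statements:
\begin{itemize}
\item a \emph{local statement}, that is, a binary relation on $D^{\Reg_t}$,
  such as an assignment or a guard;
\item a \emph{load} $r\leftarrow x$ or a \emph{store} $x\leftarrow r$, with
  $r\in\Reg_t$ and $x\in\X$;
\item $\lock(m)$ or $\unlock(m)$, for a mutex $m$.
\end{itemize}
Each point $q$ determines the set $L(q)$ of mutexes held there. It is empty at
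entries, $\lock(m)$ adds a mutex not yet held, $\unlock(m)$ removes a held one,
and other statements leave it unchanged. Every variable has one given initial
value. In examples, a store of a constant stands for a store from a register
initialized to that constant. A \emph{control vector} $\vec q$ gives a point
$q_t$ for each thread $t$.

\subsection{Concrete Semantics \texorpdfstring{$\GG_M$ and $\LL_M$}{G and L}}

An \emph{execution} is a finite sequence of steps in which each thread follows a
path from its entry and no mutex is ever held by two threads. Each shared
variable has an initial store, which precedes all the steps. Each load
\emph{reads from} an earlier store to the same variable and returns its value.
The execution also includes, for each variable, a total \emph{modification
order} $\mo$ on its stores.

The synchronization order $\sy$ is generated by the order of the steps of each
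thread and the order of the operations on each mutex, with the initial stores
first. The happens-before order $\hb$ is generated by $\sy$ and by the pairs
$(w,\ell)$ such that $\ell$ reads from $w$.

\begin{defi}
An execution is \emph{coherent} for an order $<$ if, for all stores $w,w'$ to
the same variable:
\begin{enumerate}[(C1)]
\item $w<w'$ implies $w\mo w'$;
\item if a load $\ell$ reads from $w$ and $w\mo w'$, then $w'\not<\ell$.
\end{enumerate}
It is \emph{sequentially consistent} ($\SC$) if it is coherent for the order of
the sequence, \emph{release-acquire} ($\RA$) if it is coherent for $\hb$, and
\emph{relaxed} ($\RLX$) if it is coherent for $\sy$.
\end{defi}

We have $\SC\subseteq\RA\subseteq\RLX$. The model $\RA$ is the release-acquire
fragment of C11 with mutexes, and TSO lies between $\SC$ and $\RA$
\cite{lgv16}. The model $\RLX$ only requires coherence along $\sy$ and the
absence of cycles through $\sy$ and reads-from. It thus includes PSO, as well as
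RC11 \cite{rc11} with relaxed accesses.

The \emph{global state} at the end of an execution consists of all the registers
and, for each shared variable, the value of its $\mo$-last store. Under $\SC$
this is the current memory; under TSO it is the memory once the buffers are
drained. The \emph{local state} of $t$ is the element of $D^{\Reg_t\cup\X}$ that
consists of its registers and its \emph{view}. The view gives, for each shared
variable, the value of the $\mo$-last store among those that are initial,
performed by $t$, or $\sy$-before a step of $t$. Without mutexes, this is the
last value stored by $t$, or else the initial value.

For a model $M$, we let $\GG_M(\vec q)$ be the set of global states of the
$M$-executions that end at $\vec q$. For a point $q$ of $t$, we let $\LL_M(q)$
be the set of local states of $t$ in the $M$-executions that leave $t$ at $q$.

\subsection{Rectangular Domains}\label{sec:dom}

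We identify an abstract element \cite{cc77} with the set of valuations it
represents.

\begin{defi}\label{def:domain}
A \emph{domain} $\Gamma$ gives, for each finite $V$, a family of subsets of
$D^V$, called its \emph{members}. The empty set, $D^V$ and all singletons are
members. Members are closed under arbitrary intersections, under projections,
and under substitutions of variables
$A\mapsto\{\rho\in D^V\mid\rho\circ f\in A\}$, where $A\subseteq D^U$ and
$f:U\to V$. The domain is \emph{rectangular} if every member satisfies
(\ref{eq:rect}) for every partition of its variables into two blocks.
\end{defi}

Any set defined from members by conjunctions, quantifiers and constants is then
a member. We write $\hull S$ for the \emph{hull} of $S$, which is the least
member containing $S$. The hull of a set of reachable states is the strongest
invariant that $\Gamma$ can express. The following domains are rectangular.
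\begin{itemize}
\item Non-relational domains, such as constants and intervals, whose members are
  products.
\item For a commutative ring $K$, the cosets of submodules of $K^V$, with
  $\emptyset$. These are affine equalities \cite{karr76} when $K$ is a field,
  linear congruences \cite{granger91} when $K=\mathbb Z$, and affine equalities
  on machine integers \cite{mos05} when $K=\mathbb Z/2^k\mathbb Z$.
\item Herbrand equalities, whose non-empty members are the sets of ground
  instances of a tuple of terms \cite{plotkin70}. Here $(a,c)\in A$ means that
  $a$ and $c$ match their parts of the tuple and that the two matchings agree on
  common variables, which gives (\ref{eq:rect}).
\end{itemize}

\begin{defi}\label{def:prog}
A local statement of $t$ is \emph{compatible} with $\Gamma$ if every valuation
has a successor and if, for each member $A\subseteq D^V$ with
$V\supseteq\Reg_t$, the valuations whose successors all lie in $A$ form a
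member. A \emph{$\Gamma$-program} is a program whose local statements are all
compatible with $\Gamma$.
\end{defi}

A compatible statement $\alpha$ is abstracted without loss, in the sense that
\begin{equation}\label{eq:complete}
  \alpha(\hull S)\subseteq\hull{\alpha(S)} .
\end{equation}
The same holds for any copy from one variable to another. Copies, assignments of
constants, and the non-deterministic assignment $r\leftarrow{?}$ are compatible
with every domain. So is the assignment of any function whose graph is a member,
which covers affine assignments and term constructions in the domains above. A
$\Gamma$-program has no guard, so its branching is non-deterministic.

\begin{figure}[t]
\centering
\begin{tabular}{c@{\qquad}c@{\qquad}c}
$\begin{array}{l|l}
\multicolumn{2}{c}{\text{initially }x=c,\ y=b}\\[3pt]
x\leftarrow d & y\leftarrow a\\
r\leftarrow y & s\leftarrow x\\ &
\end{array}$
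&
$\begin{array}{l|l}
\multicolumn{2}{c}{\text{initially }x=b,\ y=d}\\[3pt]
x\leftarrow a & s\leftarrow y\\
y\leftarrow c & r\leftarrow x\\ &
\end{array}$
&
$\begin{array}{l|l}
\multicolumn{2}{c}{\text{initially }x=y=0}\\[3pt]
y\leftarrow 0 & r\leftarrow x\\
x\leftarrow 1 & y\leftarrow r\\ & s\leftarrow y
\end{array}$
\\[30pt]
(a) Store buffering. & (b) Message passing. & (c) A racy equality.
\end{tabular}
\caption{Three programs with two threads.}\label{fig:litmus}
\end{figure}

\section{Invariants in a Release-Acquire Memory}\label{sec:ra}

Our first theorem states that no rectangular invariant of a $\Gamma$-program
distinguishes release-acquire from sequential consistency.

\begin{thm}\label{thm:ra}
Let $\Gamma$ be rectangular. For every $\Gamma$-program, with or without
mutexes, and every control vector $\vec q$,
\[ \hull{\GG_\RA(\vec q)}=\hull{\GG_\SC(\vec q)} . \]
\end{thm}
\begin{proof} See Appendix~\ref{pf:ra}. \end{proof}

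The same hull is obtained for every intermediate model, such as TSO. For
instance, each final state of an affine program under $\RA$ is an affine
combination of final states of interleavings. Karr's algorithm is exact on
affine control-flow graphs \cite{mos04}. When run on the graph of control
vectors, it therefore computes all the affine invariants under TSO and $\RA$,
with no representation of store buffers or histories.

The idea of the proof is that a stale load differs from an up-to-date one by
skipping some stores. For each skipped store, we cut the execution back to a
moment when both the store and the load are enabled. Performing them in either
order gives two interleavings whose outcomes differ in a single register.
Rectangularity then carries this difference over to the execution at hand.

\medskip

Two examples show the limits of the theorem. In Fig.~\ref{fig:litmus}(c), the
equality $r=s$ holds at the end under $\SC$, and hence under $\RA$. Under PSO,
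the store $y\leftarrow0$ can be delayed, giving $r=1$ and $s=0$. So $\RA$ cannot
be replaced with $\RLX$. Guards cannot be allowed either. If the guards $r=b$
and $s=c$ are appended to the two threads of Fig.~\ref{fig:litmus}(a), with
$a\neq b$ and $c\neq d$, then the final control vector is reachable under TSO
but not under $\SC$. The next two sections deal with relaxed memories and with
guards, under other hypotheses.

\section{Completeness of Interferences}\label{sec:interf}

In this section, programs have no mutex.

\subsection{Interference Semantics \texorpdfstring{$\LI$ and $\LIs$}{L-I}}

We restate the semantics of \cite[\S3.2--3.3]{mine12} on control-flow graphs.
Consider a family of sets $A(q)\subseteq D^{\Reg_t\cup\X}$, where $q$ ranges
over the points of each thread $t$. The interferences on $x$ that $t$ receives
are
\[
  I_t(x)=\bigcup\,\{\,A(p)|_s \mid
  p\xrightarrow{x\leftarrow s}p'\text{ is an edge of a thread }u\neq t\,\}.
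\]
The concrete interference semantics $\LI$ is the least family such that:
\begin{itemize}
\item[(S1)] $A(e_t)$ contains the initial local state of $t$;
\item[(S2)] $\alpha(A(q))\subseteq A(q')$ for each edge
  $q\xrightarrow{\alpha}q'$ carrying a local statement, a load or a store, where
  loads and stores act as copies;
\item[(I)] $\sigma[r\mapsto v]\in A(q')$ for each edge
  $q\xrightarrow{r\leftarrow x}q'$ of $t$, each $\sigma\in A(q)$ and each
  $v\in I_t(x)$.
\end{itemize}
The abstract interference semantics $\LIs$ is the least family of members of
$\Gamma$ satisfying (S1), (S2) and:
\begin{itemize}
\item[(I$^\sharp$)] condition (I) with $I_t(x)$, when it is not empty, enlarged
  to $\hull{I_t(x)\cup A(q)|_x}$.
\end{itemize}
Condition (I$^\sharp$) is the function \emph{apply} of \cite{mine12}, which
replaces a variable subject to interference with a range of constants. Thus
$\LIs$ is that analysis with best sequential transfer functions and no widening.
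In a relaxed execution, a load returns either the value in the view of its
thread or a value stored by another thread. Hence
\begin{equation}\label{eq:chain}
  \LL_\SC\subseteq\LL_\RA\subseteq\LL_\RLX\subseteq\LI\subseteq\LIs .
\end{equation}

\subsection{Cyclic and Replicated Threads}

A thread is \emph{cyclic} if all its load and store edges lie within one
strongly connected component of its graph, called its \emph{core}. An example is
a task that initializes its registers and then repeats a body forever. Registers
and shared variables keep their values from one iteration to the next.

As in \cite[\S3.3]{mine12}, a thread $t$ may also be declared
\emph{replicated}. It then has any finite number of instances, $\LL_M(q)$ is the
union over all these numbers and all instances, and $u=t$ is allowed in the
definition of $I_t(x)$. The inclusions (\ref{eq:chain}) still hold. Threads are
not replicated unless we say so.

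\begin{thm}\label{thm:exact}
Let $\Gamma$ be rectangular. For every mutex-free $\Gamma$-program in which each
thread is cyclic or replicated, and every point $q$,
\[ \LIs(q)=\hull{\LL_\SC(q)} . \]
\end{thm}
\begin{proof} See Appendix~\ref{pf:exact}. \end{proof}

All five semantics in (\ref{eq:chain}) thus have the same hull. On these
programs, no sound analysis finds a better invariant in $\Gamma$ at a point of a
thread, even if it assumes sequential consistency and enumerates all the control
vectors. The hypothesis on threads cannot be dropped, as $\LI$ contains the
outcome $r=1$, $s=0$ in Fig.~\ref{fig:litmus}(c).

The proof uses the argument showing that loads and stores cannot solve consensus
\cite{flp85,herlihy91}. This argument gives that the possible tuples of local
states are connected by changes to one thread at a time. A rectangular set that
contains such a connected set contains the product of its projections. So
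nothing is lost by forgetting how the threads are correlated.

\subsection{The Cost of Affine Invariants}

An \emph{affine program} computes in $\mathbb Q$, or in
$\mathbb Z/2^k\mathbb Z$ with $k$ given in unary. Its local statements are
$r\leftarrow c_0+\sum_i c_ir_i$ and $r\leftarrow{?}$. Coefficients and initial
values are integers written in binary. Hulls are affine hulls, and the number of
threads is part of the input.

\begin{thm}\label{thm:cost}
Consider mutex-free affine programs.
\begin{enumerate}[(1)]
\item If each thread is cyclic or replicated, then generators of all the hulls
  $\hull{\LL_\SC(q)}=\hull{\LL_\RLX(q)}$ can be computed in polynomial time.
\item For arbitrary non-replicated threads, it is coNP-complete to decide
  whether an affine equation on the registers of a thread holds whenever this
  thread is at a given point. The answer is the same under $\SC$, TSO and $\RA$.
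\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{pf:cost}. \end{proof}

The upper bound in (2) identifies the inter-thread flow-sensitivity that
exactness requires. It is enough to know the order in which threads leave their
strongly connected components. Between two such events, flow-insensitive and
non-relational interferences suffice.

\section{Rely-Guarantee Proofs in a Relaxed Memory}\label{sec:rg}

We now allow arbitrary local statements, including guards, as well as mutexes.
We consider rely-guarantee proofs \cite{jones83,fq03} with lock invariants, in
which the assertions of a thread mention only the shared variables and its own
registers. In particular, they use no auxiliary variable for the control points
of other threads. For a mutex $m$, we put $L(m)=\{m\}$.

\begin{defi}\label{def:annot}
An \emph{annotation} gives a set $A(q)\subseteq D^{\Reg_t\cup\X}$ for each point
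$q$ of each thread $t$, and a set $A(m)\subseteq D^{\X}$ containing the initial
memory for each mutex $m$. It must satisfy (S1), (S2) and the following
conditions.
\begin{itemize}
\item[(L)] If $q\xrightarrow{\lock(m)}q'$, $\sigma\in A(q)$ and
  $\sigma|_\X\in A(m)$, then $\sigma\in A(q')$.
\item[(U)] If $q\xrightarrow{\unlock(m)}q'$ and $\sigma\in A(q)$, then
  $\sigma\in A(q')$ and $\sigma|_\X\in A(m)$.
\item[(RG)] Let $p\xrightarrow{x\leftarrow s}p'$ be an edge, and let $k$ be a
  mutex or a point of another thread, with $L(k)\cap L(p)=\emptyset$. If
  $\sigma\in A(k)$, $\tau\in A(p)$ and $\sigma|_\X=\tau|_\X$, then
  $\sigma[x\mapsto\tau(s)]\in A(k)$.
\end{itemize}
\end{defi}

These are the classic conditions for sequential consistency, where $A(m)$ holds
whenever $m$ is free. By the premise $\sigma|_\X=\tau|_\X$, a store interferes
only in the memories where its own thread can perform it. This is the most
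precise guarantee that the assertions allow, so a proof that uses any coarser
relation on memories as a guarantee also gives an annotation.

\begin{thm}\label{thm:rg}
Let $A$ be an annotation of an arbitrary program, in which every set is
rectangular.
\begin{enumerate}[(1)]
\item $\LL_\RLX(q)\subseteq A(q)$ for every point $q$.
\item If the program has no mutex, then $\LI(q)\subseteq A(q)$ for every point
  $q$.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{pf:rg}. \end{proof}

No domain is involved in this theorem, and an intersection of rectangular sets
is rectangular. It therefore covers all conjunctions of affine equalities,
linear congruences and arbitrary predicates on single variables. It also does
not depend on how the annotation was found, so an analyzer may use widenings and
imprecise transfer functions. If such an annotation shows that an error point is
unreachable, or that a register is non-zero, then this holds under PSO and RC11
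too.

Part (2) reaches further. Miné proves that every error of a program transformed
by his compiler rules is an error in the interference semantics of the original
program \cite[\S3.4]{mine12}. For mutex-free programs of his language written
with single loads and stores, a rectangular annotation that excludes an error
thus excludes it after these transformations as well.

\section{Non-Rectangular Domains}\label{sec:dicho}

None of the three previous results extends to any other domain.

\begin{thm}\label{thm:dicho}
For a domain $\Gamma$, the following are equivalent.
\begin{enumerate}[(1)]
\item $\Gamma$ is rectangular.
\item Every member of $\Gamma$ on two variables is rectangular.
\item $\hull{\GG_\RA(\vec q)}=\hull{\GG_\SC(\vec q)}$ for every
  $\Gamma$-program and every $\vec q$.
\item $\LIs(q)=\hull{\LL_\SC(q)}$ for every mutex-free $\Gamma$-program with
  cyclic threads and every $q$.
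\item $\LL_\RLX\subseteq A$ for every program and every annotation $A$ by
  members of $\Gamma$.
\end{enumerate}
The equivalence also holds with TSO in (3) and PSO in (5). When these conditions
fail, there is a binary member $R$ of $\Gamma$ such that deciding whether two
registers of a thread satisfy $R$ at a given point under $\SC$ is coNP-hard,
even for cyclic threads made only of loads and stores.
\end{thm}
\begin{proof} See Appendix~\ref{pf:dicho}. \end{proof}

The counterexamples are Figs.~\ref{fig:litmus}(a) and (b), with suitable
constants. Hence a domain that cannot detect store buffering on
Fig.~\ref{fig:litmus}(a) cannot detect any release-acquire behavior of any
$\Gamma$-program. The counterexamples use only one non-rectangular relation,
singletons and finite conjunctions. They thus apply also to polyhedra (take
$v\le v'$) and to polynomial equalities (take $vv'=0$), although these do not
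meet all the closure conditions of Def.~\ref{def:domain}.

\section{Related Work}\label{sec:rel}

\subsection{Interferences}
The semantics $\LI$ and $\LIs$, and their soundness, are due to Miné
\cite{mine12}. Later work added relational interferences and lock invariants
\cite{mine14,monat17,schwarz23}, or conditions on writes \cite{tobler26}.
Several of these analyses let a thread mention the control points or the
registers of other threads, and Thm.~\ref{thm:rg} does not cover that use. These
works prove soundness and compare precision between analyses. We know of no
earlier characterization of the domains in which non-relational interferences
are exact.

\subsection{Data-Flow Analysis}
Knoop, Steffen and Vollmer \cite{ksv96} showed that bitvector analyses of
parallel programs can be exact at sequential cost. Theorem~\ref{thm:cost}(1) is
a result of this kind for a relational numerical domain. With atomic assignments
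between shared variables, copy constant detection is coNP-complete for loop-free
programs \cite{mo01}, PSPACE-complete with loops, and undecidable with
procedures \cite{mos01}. The closest work to Sec.~\ref{sec:interf} is that of
Müller-Olm \cite{mo04}, who discovered that non-atomic assignments make exact
analysis easier. He computes dependences, and hence copy constants, in
exponential time. His programs have recursion and nested parallelism, which ours
lack, but his analysis does not cover affine relations. Our lower bound in
Thm.~\ref{thm:cost}(2) follows the value-passing reductions of this line of
work; what is new there is the upper bound. The computation on generators that
we use is from \cite{mos04,mos05}.

\subsection{Weakly Consistent Memories}
Following Rinard's suggestion \cite{rinard01}, Alglave et al.\ \cite{alglave11}
proved a soundness result for non-relational analyses in weak memories, and
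proposed a repair loop for other analyses. Their framework differs from ours.
Our condition includes relational domains and, in our setting, is necessary as
well as sufficient. Other analyzers are designed for particular weak models
\cite{kusano17,suzanne18,sharma21}. Cohen \cite{cohen14} showed that
Owicki--Gries proofs without ghost code are sound for a coherent causal memory.
Lahav and Vafeiadis \cite{lv15} strengthened the stability check to obtain
soundness under release-acquire. Our Lemma~\ref{lem:merge} follows their idea of
an induction over the causal pasts of program points. The difference is that we
keep the sequentially consistent check and restrict the assertions, which
reaches memories that are not causal.

Robustness asks whether a given program has only sequentially consistent
executions; see \cite{conrado26} for a recent general treatment.
Theorem~\ref{thm:ra} instead applies to all $\Gamma$-programs, robust or not.
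With guards, reachability for finite-state threads is non-primitive recursive
under TSO \cite{atig10}, and undecidable under release-acquire with
read-modify-write instructions \cite{abdulla19}.

\subsection{Algebra and Distributed Computing}
Rectangularity is a classic notion. Over a finite set of values it corresponds
to closure under a Mal'tsev operation, which makes constraint satisfaction
tractable \cite{bd06}. The reduction to two variables in Thm.~\ref{thm:dicho} is
known for finite idempotent algebras \cite{fv09}; we give a direct proof for
arbitrary $D$. The connectivity argument in Lemma~\ref{lem:product} is the one
used to prove the impossibility of consensus \cite{flp85,herlihy91}.

\section{Conclusion}\label{sec:concl}

For the classes of programs and proofs considered here, rectangularity decides
whether an abstract domain can observe weak memory, and whether it can profit
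from interferences finer than those of \cite{mine12}. It does so independently
of whether the domain is relational: affine equalities behave like intervals,
whereas a single order relation between two variables changes both answers.

Some questions remain. We do not know the complexity of exact affine analysis
under PSO for threads that are not cyclic. Theorem~\ref{thm:rg}(1) excludes load
buffering, and it would be useful to extend part (2) of that theorem to a
semantics with mutexes. Finally, our proofs reorder steps freely, so they do not
give exactness under the priority scheduler of \cite[\S4]{mine12}.

\appendix

\section{Proof of Theorems}\label{sec:proofs}

For a set $A$ of valuations and a variable $y$, define the \emph{exchange
relation} on values by
\[
  v\approx^A_y v' \iff
  \exists\rho:\ \rho[y\mapsto v]\in A\ \wedge\ \rho[y\mapsto v']\in A .
\]
It is symmetric. If $A$ is rectangular, then (\ref{eq:rect}) with the block
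$\{y\}$ gives the exchange rule
\begin{equation}\label{eq:ex}
  \rho\in A\ \wedge\ \rho(y)\approx^A_y v
  \quad\Longrightarrow\quad\rho[y\mapsto v]\in A ,
\end{equation}
and it follows that $\approx^A_y$ is transitive. If $A$ is a member of a domain,
then so is $\approx^A_y$. A condition $\rho(z)\approx^A_y\rho(z')$ that holds on
a set then holds on its hull. Likewise, if $\rho(z)\approx^A_y\rho'(z')$ for all
$\rho\in S$ and $\rho'\in S'$, then this holds for all $\rho\in\hull S$ and
$\rho'\in\hull{S'}$, as we see by fixing one argument at a time. We refer to
both facts as \emph{passing to hulls}.

\subsection{Proof of Theorem~\ref{thm:ra}}\label{pf:ra}

Let $H(\vec q)=\hull{\GG_\SC(\vec q)}$. We show that the global state of an
$\RA$ execution $E$ ending at $\vec q$ lies in $H(\vec q)$, by induction on the
length of $E$. The empty execution is sequentially consistent.

To \emph{cut} some steps from $E$ is to delete them together with all the steps
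that are $\hb$-after one of them. What remains contains a prefix of each thread,
a prefix of the operations on each mutex, and the source of each of its loads.
With the restriction of $\mo$, it is thus an $\RA$ execution, ending at some
$\vec p$. The edges of the deleted steps can be \emph{replayed}, in their
original order, after any $\SC$ execution ending at $\vec p$. Indeed, no local
statement blocks, and the operations on each mutex resume where they stopped.
This yields an $\SC$ execution ending at $\vec q$. In the replay, a load or a
store can also be moved to any position that respects the order of its thread.

Let $E$ consist of $E_0$ followed by a step of a thread $t$. Let $g_0$ be the
global state of $E_0$ and write $H=H(\vec q)$. By the induction hypothesis and
(\ref{eq:complete}), applying the last statement to $g_0$ as under $\SC$ gives
only states of $H$. This settles local statements, mutex operations, loads that
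read from the $\mo$-last store, and stores that are $\mo$-last. Two cases
remain.

\medskip\noindent\emph{The last step is a stale load $\ell$, with statement
$r\leftarrow x$.}
Let $w_0\mo w_1\mo\dots\mo w_n$ be the source of $\ell$ and all the later stores
to $x$, with values $v_0,\dots,v_n$. We know that $g_0[r\mapsto v_n]\in H$, and
we need $g_0[r\mapsto v_0]\in H$. By (\ref{eq:ex}), it is enough to prove
$v_{i-1}\approx^H_r v_i$ for $1\le i\le n$.

Cut $\ell,w_i,\dots,w_n$ from $E$. By (C2), none of $w_i,\dots,w_n$ is
$\hb$-before $\ell$, so $\ell$ is the only deleted step of $t$. By (C1), none of
them is $\hb$-before $w_{i-1}$ or $w_i$. So $w_{i-1}$ remains, and the thread of
$w_i$ stops just before $w_i$. Let $x\leftarrow s$ be the statement of $w_i$.
The cut execution ends at some $\vec p$ in a state $g'$ with $g'(x)=v_{i-1}$ and
$g'(s)=v_i$. By the induction hypothesis, $g'\in H(\vec p)$.

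Let $F$ list the deleted edges other than $\ell$ and $w_i$; none belongs to $t$.
From any $g\in\GG_\SC(\vec p)$, replay $\ell\cdot w_i\cdot F$ and
$w_i\cdot\ell\cdot F$ with the same non-deterministic choices. The two final
states lie in $H$ and agree except on $r$, where they have the values $g(x)$ and
$g(s)$. Hence $g(x)\approx^H_r g(s)$. Passing to hulls gives
$g'(x)\approx^H_r g'(s)$, as required.

\medskip\noindent\emph{The last step is a store $w$, with statement
$x\leftarrow s$, that is not $\mo$-last.}
Let $w'$ be the $\mo$-last store to $x$. By (C1), it is not $\hb$-before $w$. It
is thus a step of another thread, with some statement $x\leftarrow s'$. Let $v$
and $v'$ be the values of $w$ and $w'$. We know that $g_0[x\mapsto v]\in H$, and
the global state of $E$ is $g_0[x\mapsto v']$. It is enough to prove
$v\approx^H_x v'$.

Cut $w$ and $w'$, and let $F$ list the other deleted edges. None of them belongs
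to $t$ and, by (C1), none is a store to $x$. The cut execution ends at some
$\vec p$, just before both stores, in a state $g'\in H(\vec p)$ with $g'(s)=v$
and $g'(s')=v'$. From any $g\in\GG_\SC(\vec p)$, replay $w\cdot w'\cdot F$ and
$w'\cdot F\cdot w$. In both, $F$ starts from the same global state, so we can
make the same choices. The final states agree except on $x$, where they have the
values $g(s')$ and $g(s)$. Hence $g(s)\approx^H_x g(s')$, and passing to hulls
gives $v\approx^H_x v'$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{pf:exact}

We begin with two lemmas on a mutex-free $\Gamma$-program with finitely many
threads, where $\Gamma$ is rectangular. The lemmas do not assume that threads
are cyclic. All executions in this subsection are sequentially consistent.

Let $S(\vec q)$ be the set of tuples $(\sigma_t)_t$ of local states at the end
of the executions ending at $\vec q$. We see such a tuple as one valuation, with
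a separate copy of $\X$ for the view of each thread. Let $S_t(\vec q)$ be the
set of its components $\sigma_t$. Write $\vec p\preceq_t\vec q$ if $p_t=q_t$ and
each $q_u$ is reachable from $p_u$. As no statement blocks,
\begin{equation}\label{eq:mono}
  \vec p\preceq_t\vec q\quad\Longrightarrow\quad
  S_t(\vec p)\subseteq S_t(\vec q).
\end{equation}

\begin{lem}\label{lem:product}
$\prod_t S_t(\vec q)\subseteq\hull{S(\vec q)}$.
\end{lem}
\begin{proof}
Call two tuples adjacent if they differ in at most one thread. We first show
that $S(\vec q)$ is connected.

A configuration $\kappa$ consists of a memory and, for each thread, a local
state and a finite path still to be executed. Let $T(\kappa)$ be the non-empty
set of tuples obtained by executing all these paths. If $\kappa$ and $\kappa'$
differ only in the local state and path of one thread $t$, then $T(\kappa)$ and
$T(\kappa')$ contain adjacent tuples: run all the other threads to their ends in
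the same way from both, and then run $t$.

We prove that $T(\kappa)$ is connected by induction on the total length of the
paths. If this length is zero, it is a singleton. Otherwise it is the union of
the connected sets $T(\kappa_1)$ over the successors $\kappa_1$ of $\kappa$. Let
$\kappa_1$ and $\kappa_2$ be reached by steps of $t_1$ and $t_2$. We check that
$T(\kappa_1)$ and $T(\kappa_2)$ contain adjacent tuples.
\begin{itemize}
\item If $t_1=t_2$, then $\kappa_1$ and $\kappa_2$ differ only in that thread.
\item If $t_1\ne t_2$ and the steps are stores to distinct variables, then
  $\kappa_1$ and $\kappa_2$ have a common successor.
\item Otherwise, up to symmetry, either the step of $t_1$ is not a store, or
  both steps store to the same variable. Performing the step of $t_2$ from
  $\kappa_1$ then gives a configuration that differs from $\kappa_2$ only in
  $t_1$.
\end{itemize}
Now $S(\vec q)$ is the union of the sets $T(\kappa)$ over the initial
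configurations whose paths lead to $\vec q$. Any two of these are linked by
changing one path at a time. So $S(\vec q)$ is connected.

Suppose that two tuples of $S(\vec q)$ differ only in $t$, with components
$\sigma$ and $\sigma'$. By (\ref{eq:rect}), applied to the block of variables of
$t$, we can replace $\sigma$ with $\sigma'$ in any tuple of $\hull{S(\vec q)}$.
By connectivity, any element of $S_t(\vec q)$ can thus be replaced with any
other. Doing so for each thread in turn gives the whole product.
\end{proof}

A \emph{race for $(t,x,\vec q)$} is a pair of values $(v,v')$ such that some
execution ending at a vector $\preceq_t\vec q$ has, as its last step, a store by
a thread other than $t$ that replaces the value $v$ of $x$ with $v'$. We allow
$v=v'$.

\begin{lem}\label{lem:race}
Let $\approx$ be a transitive binary member of $\Gamma$ that contains all the
races for $(t,x,\vec q)$.
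\begin{enumerate}[(a)]
\item Let an execution end at a vector $\preceq_t\vec q$, with memory $\mu$ and
  with $t$ in the local state $\sigma$. If its last store to $x$ is a step of a
  thread other than $t$, then $\sigma(x)\approx\mu(x)$. Otherwise
  $\sigma(x)=\mu(x)$.
\item If a store $x\leftarrow s$ of a thread $u\ne t$ leads from $\vec p$ to
  $\vec q$, then $\sigma(x)\approx\tau(s)$ for all $\sigma\in S_t(\vec p)$ and
  all $\tau\in S_u(\vec p)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The value $\sigma(x)$ is that of the last store to $x$ that is initial or
performed by $t$. Let $w$ be any later store to $x$. Take the prefix of the
execution before $w$, let $t$ finish its path alone, and then perform $w$. The
rest of the path of $t$ has no store to $x$, so $w$ has the same old and new
values as in the original execution. These two values thus form a race. We
conclude by transitivity along the successive stores $w$.

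(b) Append the store to any execution ending at $\vec p$. By (a), every tuple of
$S(\vec p)$ satisfies $\sigma_t(x)\approx\sigma_u(s)$. So does every tuple of
its hull, and Lemma~\ref{lem:product} applies.
\end{proof}

We now prove the theorem. Let $H(q)=\hull{\LL_\SC(q)}$. By (\ref{eq:chain}),
$H\subseteq\LIs$. For the converse, we show that $H$ satisfies (S1), (S2) and
(I$^\sharp$). Condition (S1) is immediate, and (S2) for local statements and
stores follows from (\ref{eq:complete}).

Consider an edge $q\xrightarrow{r\leftarrow x}q'$ of $t$, and let $\approx$ be
$\approx^{H(q')}_r$. For any number of instances and any $\vec q$ with $q_t=q$,
this relation contains all the races for $(t,x,\vec q)$. Indeed, $t$ can perform
its load either just before or just after the racing store.

Let $\sigma\in\LL_\SC(q)$ be reached with memory $\mu$. Then
$\sigma[r\mapsto\mu(x)]\in H(q')$. By Lemma~\ref{lem:race}(a) and (\ref{eq:ex}),
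\begin{equation}\label{eq:own}
  \sigma[r\mapsto\sigma(x)]\in H(q') .
\end{equation}
By (\ref{eq:complete}), this extends to all $\sigma\in H(q)$, which completes
(S2).

Now let $p\xrightarrow{x\leftarrow s}p'$ be an edge of a thread $u$ that
contributes to $I_t(x)$. We claim that
\begin{equation}\label{eq:all}
  \sigma(x)\approx\tau(s)\quad\text{for all }\sigma\in H(q),\ \tau\in H(p).
\end{equation}
Passing to hulls, we may assume that $\sigma$ and $\tau$ are reached by
executions $E$ and $F$. Rename instances so that $E$ and $F$ use disjoint sets
of instances of the replicated threads, and regard both as executions of one
program with finitely many threads. From here on, $t$ and $u$ denote the two
distinct threads of this program that reach $\sigma$ and $\tau$.

Define a vector $\vec p$ as follows. It places $t$ at $q$ and $u$ at $p$. It
places every other instance of a replicated thread where $E$ or $F$ leaves it.
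It places each remaining thread, which is cyclic, at some point of its core.
Note that $t$ and $u$, when they are not replicated, are also in their cores,
because $q$ and $p$ are the sources of a load and of a store.

In $E$, consider each non-replicated thread other than $t$. Delete its steps
after its last load or store, or all its steps if it performs none. This does
not affect $\sigma$, and it leaves that thread in its core or at its entry. The
instances used by $F$ are at their entries. The resulting execution thus ends at
a vector $\preceq_t\vec p$, and $\sigma\in S_t(\vec p)$ by (\ref{eq:mono}).
Symmetrically, $\tau\in S_u(\vec p)$. Lemma~\ref{lem:race}(b) now gives
(\ref{eq:all}).

Assume finally that $I_t(x)$, computed from $H$, is not empty. By
(\ref{eq:all}), symmetry and transitivity, $I_t(x)\cup H(q)|_x$ lies within one
class of $\approx$. This class is a member of $\Gamma$, so it contains
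$\hull{I_t(x)\cup H(q)|_x}$. For $v$ in this hull and $\sigma\in H(q)$, we thus
have $\sigma(x)\approx v$. Then (\ref{eq:own}) and (\ref{eq:ex}) give
$\sigma[r\mapsto v]\in H(q')$, which is (I$^\sharp$). \qed

\subsection{Proof of Theorem~\ref{thm:cost}}\label{pf:cost}

\emph{Solving constraints.} Consider polynomially many unknown affine sets in
$N$ variables, and polynomially many constraints. Each constraint requires an
unknown to contain a given integer point, or the image of one unknown or of a
product of two under an affine map with integer coefficients. A statement
$r\leftarrow{?}$ is handled as the two statements $r\leftarrow0$ and
$r\leftarrow1$, which give the same hull.

The least solution is computed as in \cite{mos04,mos05}. Keep a list of points
for each unknown, apply the maps to listed points, and append a result when it
is outside the hull of the target list. This test amounts to solving a linear
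system, which takes polynomial time in both rings. A list grows at most $N+1$
times over $\mathbb Q$, and at most $kN+1$ times over
$\mathbb Z/2^k\mathbb Z$. Each appended point increases the maximal bit length
by a polynomial additive amount. So the process stops in polynomial time. Affine
maps preserve affine combinations, so the final hulls form the least solution.

\medskip\noindent\emph{Part (1).} Conditions (S1), (S2) and (I) have this form.
Their least affine solution lies between $\hull{\LL_\SC}$ and $\LIs$. We
conclude by Thm.~\ref{thm:exact} and (\ref{eq:chain}).

\medskip\noindent\emph{Part (2), upper bound.} By Thm.~\ref{thm:ra}, it is
enough to treat $\SC$. An \emph{observation} of $t$ is the element of
$D^{\Reg_t\cup\X}$ formed by its registers and the current memory. Let
$O_t(\vec q)$ be the hull of the observations of $t$ at the end of the
executions ending at vectors $\preceq_t\vec q$. These sets have three
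properties.
\begin{enumerate}[(O1)]
\item If $\vec p\preceq_t\vec q$, then $O_t(\vec p)\subseteq O_t(\vec q)$.
\item If a statement $\alpha$ of $t$ leads from $\vec p$ to $\vec q$, then
  $\alpha(O_t(\vec p))\subseteq O_t(\vec q)$.
\item If a store $x\leftarrow s$ of $u\neq t$ leads from $\vec p$ to $\vec q$,
  then $o[x\mapsto o'(s)]\in O_t(\vec q)$ for all $o\in O_t(\vec p)$ and
  $o'\in O_u(\vec p)$.
\end{enumerate}
The first holds by definition and the second by (\ref{eq:complete}). For the
third, let $\approx$ be the exchange relation of $O_t(\vec q)$ at $x$. It
contains the races for $(t,x,\vec q)$, as we see by observing before and after
the racing store. Suppose first that $o$ and $o'$ are actual observations. By
(\ref{eq:mono}), the corresponding local states $\sigma$ and $\tau$ lie in
$S_t(\vec p)$ and $S_u(\vec p)$. By Lemma~\ref{lem:race}, $o(x)$ is equal or
related to $\sigma(x)$, and $\sigma(x)\approx\tau(s)=o'(s)$. So
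$o(x)\approx o'(s)$. Passing to hulls, this holds for all $o$ and $o'$, and (O3)
follows from (O1) and (\ref{eq:ex}).

A \emph{schedule} is a sequence $C_0,f_1,C_1,\dots,f_n,C_n$. Each $C_i$ gives a
strongly connected component $C_i(t)$ of each thread $t$, and $C_0$ contains the
entries. Each $f_i$ is an edge of some thread $u$ from $C_{i-1}(u)$ to a
different component $C_i(u)$, and the other threads keep their components. Thus
$n$ is at most the number of points. To a schedule we associate unknowns
$B_i(q)$, for $q\in C_i(t)$, and the following constraints.
\begin{itemize}
\item $B_0(e_t)$ contains the initial observation of $t$.
\item $B_i(q)\subseteq B_{i+1}(q)$ whenever both exist.
\item Let $p\xrightarrow{\alpha}p'$ be an edge of $u$ that either lies within
  $C_i(u)$, in which case $j=i$, or is $f_{i+1}$, in which case $j=i+1$. Then
  $\alpha(B_i(p))\subseteq B_j(p')$. If $\alpha$ is a store $x\leftarrow s$,
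  then also $o[x\mapsto o'(s)]\in B_j(q)$ for all $t\ne u$, $q\in C_i(t)$,
  $o\in B_i(q)$ and $o'\in B_i(p)$.
\end{itemize}
The least affine solution $B$ can be computed in polynomial time. By (O1), the
set $O_t(\vec q)$ depends only on $q_t$ and on the components of the other
points. By (O1)--(O3), these sets solve the constraints. Hence
$B_i(q)\subseteq O_t(\vec q)$ for any $\vec q$ in $C_i$ with $q_t=q$, and an
equation valid at $q$ holds on $B_i(q)$. Conversely, each execution follows a
schedule. By induction on its steps, its observations lie in the sets $B_i(q)$
of that schedule. So an equation fails at $q$ if and only if it fails on some
$B_i(q)$ for some schedule. The schedule is a certificate of polynomial size.

\medskip\noindent\emph{Part (2), lower bound.} Take a CNF formula with clauses
$1,\dots,n$, where $n\geq1$, and two values $a\neq b$. Use shared variables
$x_0,\dots,x_n$, where $x_0$ is initially $b$ and the others are initially $a$.
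Each propositional variable has a thread with two branches, one for each of its
literals. The branch of a literal performs $r\leftarrow x_{j-1}$ and then
$x_j\leftarrow r$, for each clause $j$ containing this literal, in increasing
order of $j$. An observer thread loads $x_n$.

If the formula is satisfiable, choose the branches of the true literals and run
their copies by increasing $j$. The observer can then read $b$. Conversely,
suppose that it reads $b$. By downward induction on $j$, some thread has stored
$b$ into each $x_j$ with $j\geq1$. The chosen literals, of which there is at
most one per variable, then satisfy every clause. With $a=0$ and $b=1$, the
observer's register is always zero after its load exactly when the formula is
unsatisfiable. \qed

\subsection{Proof of Theorem~\ref{thm:rg}}\label{pf:rg}

A \emph{pre-execution} is like an execution, except that loads return arbitrary
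values and have no source. We require (C1) for $\sy$.

We attach \emph{nodes} to a pre-execution. Initially, each thread and each mutex
has one node. A step consumes the current node of its thread and creates a new
one. In addition, $\lock(m)$ consumes the current node of $m$, and $\unlock(m)$
creates a new node of $m$. The \emph{past} $\past n$ of a node $n$ consists of
the step that creates it and the steps $\sy$-before that one; it is empty for an
initial node. The \emph{view} of a set of steps maps each shared variable to the
value of its $\mo$-last store that is initial or in the set. The state
$\sigma_n$ consists of the view of $\past n$ and, for a node of a thread, the
registers of that thread. Let $A_n$ be the assertion of the point or mutex of
$n$. We call $n$ \emph{good} if $\sigma_n\in A_n$.

Two distinct nodes are \emph{concurrent} if neither is consumed by a step in the
past of the other. Both are then present after running exactly the steps of
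$\past n\cup\past n'$. They therefore do not belong to the same thread, and
their sets $L$ are disjoint.

\begin{lem}\label{lem:merge}
Let $n$ and $n'$ be concurrent nodes of a pre-execution whose nodes are all
good. Let $\mu$ be the view of $\past n\cup\past n'$.
\begin{enumerate}[(a)]
\item $\sigma_n(y)\approx^{A_n}_y\mu(y)$ for all $y\in\X$. Moreover, replacing
  the view in $\sigma_n$ with $\mu$ gives an element of $A_n$.
\item If $n'$ is at the source of an edge $x\leftarrow s$ and
  $v=\sigma_{n'}(s)$, then $\sigma_n[x\mapsto v]\in A_n$.
\item If, in addition, $n$ is the last node of a thread and is at the source of
  an edge $q\xrightarrow{r\leftarrow x}q'$, then
  $\sigma_n[r\mapsto v]\in A(q')$.
\end{enumerate}
\end{lem}
\begin{proof}
We prove (a) and (b) by induction on $|\past n|+|\past n'|$, proving (a) first
for all the pairs with a given sum.

(a) Let $w$ be the store that gives $\mu(y)$. If $w$ is initial or in $\past n$,
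then $\sigma_n(y)=\mu(y)$, and the relation holds because $n$ is good. Otherwise
$w\in\past n'\setminus\past n$. Let $n''$ be the node consumed by $w$. It is not
consumed in $\past n$. Also, $n$ is not consumed in $\past n''\cup\{w\}$, which
is included in $\past n'$. So $n$ and $n''$ are distinct and concurrent, and
$|\past n''|<|\past n'|$. Statement (b) for $n$ and $n''$ gives
$\sigma_n[y\mapsto\mu(y)]\in A_n$, hence the relation. The second claim follows
by applying (\ref{eq:ex}) to each shared variable in turn.

(b) Apply (a) to $(n,n')$ and to $(n',n)$. This gives an element of $A_n$ and an
element of $A_{n'}$ with the same memory $\mu$, and the second maps $s$ to $v$.
By (RG), $\mu(x)\approx^{A_n}_x v$. So $\sigma_n(x)\approx^{A_n}_x v$, and
(\ref{eq:ex}) concludes.

(c) Let $v_0=\sigma_n(x)$. Extend the pre-execution with the load, returning
$v_0$. The new node is good by (S2), and it is concurrent with $n'$. Consider
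the valuations obtained from $\sigma_n$ by changing the pair $(r,x)$. The one
with $(v_0,v_0)$ is the state of the new node, so it is in $A(q')$. The one with
$(v_0,v)$ is in $A(q')$, by (b) for the new node. The one with $(v,v)$ is in
$A(q')$, by (b) for $n$ followed by (S2). The last two give
$v_0\approx^{A(q')}_r v$. By (\ref{eq:ex}) applied to the first, the one with
$(v,v_0)$ is in $A(q')$.
\end{proof}

\noindent\emph{Part (1).} We show, by induction on its length, that all the
nodes of a relaxed execution are good. Adding a step does not change the states
of existing nodes. Let $n$ be the thread node consumed by the new step. We apply
the lemma to the execution before this step.
\begin{itemize}
\item For a local statement, we use (S2). For a store, we use (S2) and the fact
  that, by (C1), it is $\mo$-last in the past of the new node.
\item For $\unlock(m)$, both new nodes have the same view as $n$, and we use
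  (U).
\item For $\lock(m)$, the node $n$ is concurrent with the current node $n'$ of
  $m$. The new view is that of $\past n\cup\past n'$. We apply
  Lemma~\ref{lem:merge}(a) to $(n,n')$ and $(n',n)$, and then (L).
\item For a load of $x$, let $w$ be its source. If $w$ is initial or in
  $\past n$, then its value is $\sigma_n(x)$ by (C2), and we use (S2).
  Otherwise, the node consumed by $w$ is concurrent with $n$, and we use
  Lemma~\ref{lem:merge}(c).
\end{itemize}
The local state of a thread is the state of its last node, so
$\LL_\RLX\subseteq A$.

\medskip\noindent\emph{Part (2).} For a point $q$ of $t$, consider the
pre-executions in which only $t$ moves, $t$ ends at $q$, and all nodes are good.
Let $B(q)\subseteq A(q)$ be the set of their final local states. The family $B$
satisfies (S1) and (S2). Two such pre-executions of different threads can be
concatenated, with the order of the sequence as $\mo$. As there is no mutex,
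nodes keep their states and the last nodes of the two threads are concurrent. By
Lemma~\ref{lem:merge}(c), $B$ satisfies (I). So $\LI\subseteq B\subseteq A$.
\qed

\subsection{Proof of Theorem~\ref{thm:dicho}}\label{pf:dicho}

Theorems~\ref{thm:ra}, \ref{thm:exact} and \ref{thm:rg} show that (1) implies
(3), (4) and (5), and hence the variants for TSO and PSO. We prove that (2)
implies (1), and that all the other conditions fail when (2) fails.

\medskip\noindent\emph{(2) implies (1).} Let $P(k,l)$ state that all members
satisfy (\ref{eq:rect}) for two blocks of sizes $k$ and $l$. This property is
symmetric in $k$ and $l$, and (2) is $P(1,1)$. It is enough to show that
$P(k,1)$ and $P(k,l)$ imply $P(k,l+1)$. This gives all $P(1,l)$, then all
$P(k,1)$, and then all $P(k,l)$.

Let a member $A$ contain $(a,c)$, $(a,d)$ and $(b,d)$. Write $c=(c_1,c')$ and
$d=(d_1,d')$ with $c_1,d_1\in D$. The set
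\[
  B=\{(y,z)\mid\exists z':\ (a,z,z')\in A\ \wedge\ (y,z,z')\in A\}
\]
is a member, and it contains $(a,c_1)$, $(a,d_1)$ and $(b,d_1)$. By $P(k,1)$, it
contains $(b,c_1)$. So there is a $z'$ such that $(a,c_1,z')$ and $(b,c_1,z')$
are in $A$. The member $\{(y,y')\mid(y,c_1,y')\in A\}$ then contains $(a,c')$,
$(a,z')$ and $(b,z')$. By $P(k,l)$ it contains $(b,c')$, so $(b,c)\in A$.

\medskip

From now on, let $R$ be a binary member that contains $(a,c)$, $(a,d)$ and
$(b,d)$, but not $(b,c)$. Then $a\ne b$ and $c\ne d$. A program made only of
loads and stores is a $\Gamma$-program.

\medskip\noindent\emph{(3) fails.} At the end of Fig.~\ref{fig:litmus}(a), we
have $(r,s)\in\{a,b\}\times\{c,d\}$. Under $\SC$, the later load follows both
stores, so $(r,s)\neq(b,c)$. The hull of the final states thus satisfies
$R(r,s)$. Under TSO, and hence under $\RA$, both loads can read the initial
values, which gives $(b,c)$.

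\medskip\noindent\emph{(4) fails.} Close each thread of Fig.~\ref{fig:litmus}(b)
into a cycle, and initialize $(r,s)$ to $(a,d)$. Under $\SC$, once $y=c$ we have
$x=a$ forever. So $R(r,s)$ holds at the entry of the second thread, and
therefore on the hull. In $\LI$, this thread can obtain $s=c$ by (I) and then
$r=b$ by (S2).

\medskip\noindent\emph{(5) fails.} In Fig.~\ref{fig:litmus}(b), annotate the
three points of the first thread with the singletons in which $(x,y)$ is
$(b,d)$, $(a,d)$ and $(a,c)$. Annotate those of the second thread with
\[
  R(x,y)\wedge R(a,y),\qquad R(x,s)\wedge R(a,s),\qquad R(r,s).
\]
Conditions (S1) and (S2) are immediate. For (RG), the only changes of memory to
consider are $(b,d)\to(a,d)$ and $(a,d)\to(a,c)$. Both resulting memories
satisfy the first assertion. Both have $x=a$, which preserves the second. The
third mentions no shared variable. So this is an annotation by members of
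$\Gamma$. Under PSO, and hence under $\RLX$, the two stores can take effect in
the opposite order, giving $(r,s)=(b,c)$.

\medskip\noindent\emph{Hardness.} Take the program built from a CNF formula in
Appendix~\ref{pf:cost}, with the present values $a$ and $b$. Add a shared
variable $z$, initially $c$. End each branch of each variable's thread with a
store $z\leftarrow d$ that returns to the entry. Let the observer be the cycle
$r\leftarrow x_n;\ s\leftarrow z$, with $(r,s)$ initially $(a,d)$. All threads
are now cyclic. At the entry of the observer, $R(r,s)$ fails exactly when
$(r,s)=(b,c)$.

If the formula is satisfiable, this outcome is reached as before, by delaying
all the stores to $z$. Conversely, if $s=c$, then no thread had completed a
branch when $z$ was loaded. So each thread had chosen at most one literal when
$x_n$ was loaded. As before, $r=b$ then implies that these literals satisfy
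every clause. Hence $R(r,s)$ holds at the entry of the observer if and only if
the formula is unsatisfiable. \qed

\end{document}
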